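# UNIQUENESS IN FINITE ELEMENT ELECTRICAL IMPEDANCE TOMOGRAPHY ON ACUTE MESHES WITH AT MOST THREE INTERIOR NODES OF VALENCE FIVE

Claude

*Autonomous unpublished manuscript*

□ *We consider the finite element model of electrical impedance tomography on a simple polygon, with piecewise linear potentials and one unknown conductivity value on each triangle of the same mesh. We ask whether the complete boundary data of this model determine the conductivity. We prove that they do, globally and with Lipschitz stability on compact sets, when all angles of the mesh are acute and at most three interior nodes have valence five. This hypothesis is inherited by uniform refinements, although the stability constant depends on the mesh. It covers meshes whose associated resistor network cannot be recovered. The number three is optimal: there are acute meshes with four such nodes on which almost every conductivity shares its data with a continuum of others. With six such nodes, this failure can persist under all uniform refinements.*

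**Keywords** Acute triangulations; Finite element discretization; Inverse problem; Resistor networks; Uniqueness.

**Mathematics Subject Classification** 65N21; 65N30; 05C10.

## 1. INTRODUCTION

Electrical impedance tomography seeks the conductivity inside a body from currents and voltages on its surface. In a simply connected plane domain, the complete set of such measurements determines every scalar conductivity that lies between two positive constants [2]. A computation, however, inverts a discrete model.

In the algorithm of Carrillo and Gómez [3], the potential is piecewise linear, the conductivity is constant on each triangle of the *same* mesh, and the two are refined together. Uniqueness enters there as a hypothesis on the continuous problem. We ask whether the discrete problems have unique solutions. This does not follow from [2], nor from results for a fixed finite-dimensional space of conductivities such as [8], because each halving of the mesh size multiplies both the unknowns and the available data by about four.

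The problem can be stated as follows. Let $\tau$ be a triangulation of a polygon $\Omega$, with $N_T$ triangles and $N_\Gamma$ nodes on $\Gamma=\partial\Omega$. Let $V_h$ be the space of continuous piecewise linear functions. Put $N=N_\Gamma-1$, and let the currents $\psi_1,\dots,\psi_N$ be a basis of the traces of $V_h$ with zero mean. For a conductivity $\varepsilon\in(0,\infty)^{N_T}$, define $u_i(\varepsilon)\in V_h$ by

$$
\int_\Omega \varepsilon\nabla u_i\cdot\nabla v\,dx=\int_\Gamma\psi_i v\,dS\quad\forall v\in V_h,\qquad \int_\Gamma u_i\,dS=0. \tag{1}
$$

For which meshes do the traces $u_i(\varepsilon)|_\Gamma$, $1\le i\le N$, determine $\varepsilon$?

The closest earlier work concerns resistor networks. System (1) is a network on the edges of $\tau$, a correspondence studied for inverse problems by Lassas, Salo and Tzou [9] and by Lionheart and Paridis [10]. The positive conductances of a circular planar network are recoverable exactly when its medial graph has no lenses ([4], [5]). This settles the question for acute meshes whose edge graph is recoverable. That property is easily lost. Two adjacent interior nodes of valence five already produce a lens. Three mutually adjacent ones are surrounded by six nodes, so that 18 conductances act on the rest of the mesh through only 15 numbers.

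We show that uniqueness for (1) extends beyond the recoverable networks. It holds on every acute mesh with at most three interior nodes of valence five, and it can fail with four. We have not found such a result in the literature. Alternating boundary potentials and the stripping of boundary layers are ideas from network theory ([6], [7]), and the curvature count is that of small cancellation theory [11]. The new step is a sign argument, which uses the fact that one unknown controls all three edges of a triangle.

Section 2 fixes the notation. In Section 3 we find a suitable strip of triangles along the boundary, and in Section 4 we show that the data determine the conductivity on it. Uniqueness is proved in Section 5. Section 6 contains the counterexamples and Section 7 the conclusions.

### Additional Hypothesis

Throughout, $\Omega$ is a simple polygon, not necessarily convex, and $\tau$ is conforming. Except in Remark 13, $\tau$ is *acute*: all its angles are smaller than $\pi/2$. The *valence* $\nu(x)$ of an interior node is its number of edges. Acuteness gives $\nu(x)\ge5$. An interior node of valence five will be called a *5-node*.

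## 2. LEAST SQUARES FORMULATION AND NETWORK FORM

For exact discrete data $\varphi_i=u_i(\varepsilon^\dagger)|_\Gamma$, the functional of [3] is

$$
J_h(\varepsilon)=\frac12\sum_{i=1}^N\int_\Gamma|u_i(\varepsilon)-\varphi_i|^2\,dS .
$$

Knowing the traces is equivalent to knowing the symmetric $N\times N$ matrix

$$
D_{ij}(\varepsilon)=\int_\Gamma\psi_i\,u_j(\varepsilon)\,dS .
$$

From (1) we obtain the discrete form of Alessandrini's identity [1]:

$$
D_{ij}(\varepsilon')-D_{ij}(\varepsilon)=\int_\Omega(\varepsilon-\varepsilon')\,\nabla u_i(\varepsilon)\cdot\nabla u_j(\varepsilon')\,dx. \tag{2}
$$

A *disc* is a union $P$ of triangles of $\tau$ that is homeomorphic to a closed disc. For $\delta\in\mathbb R^{N_T}$ and an edge $xy$ of $P$, set

$$
c_{xy}(\delta)=\frac12\sum_T\delta_T\cot\theta_{T,xy}. \tag{3}
$$

The sum runs over the one or two triangles of $P$ containing $xy$, and $\theta_{T,xy}$ is the angle of $T$ opposite to $xy$. All these cotangents are positive. The stiffness matrix of $P$ is given by

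$$
(A_P(\delta)u)(x)=\sum_{y\sim x}c_{xy}(\delta)\,(u(x)-u(y)),\qquad
\int_P\delta\,\nabla u\cdot\nabla v\,dx=v^{T}A_P(\delta)u .
$$

We write $H_P(\varepsilon)$ for the space of piecewise linear functions $u$ on $P$ such that $A_P(\varepsilon)u$ vanishes at the interior nodes of $P$. Their boundary values can be prescribed freely and determine them. In particular, $H_{\overline\Omega}(\varepsilon)$ is spanned by the constants and the $u_i(\varepsilon)$.

## 3. STRAIGHT SIDES AND SHORTCUTS

Let $t_P(x)$ be the number of triangles of a disc $P$ at a boundary node $x$. Euler's formula gives

$$
\sum_{x\ \text{interior to}\ P}(6-\nu(x))+\sum_{x\in\partial P}(3-t_P(x))=6. \tag{4}
$$

A *chord* is an interior edge with both ends on $\partial P$. In this section and the next, $P$ is a disc without chords and with more than one triangle, so that $t_P\ge2$. The length of a path is its number of edges, and $d$ denotes the resulting distance in $P$.

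**Definition 1.** A *straight side* is a simple boundary path $a_0,\dots,a_k$, $k\ge1$, with $t_P(a_0)=t_P(a_k)=2$ and $t_P(a_j)=3$ for $0<j<k$. The triangles that meet it form its *strip*. They can be written as

$$
T_{2j}=b_ja_jb_{j+1}\quad(0\le j\le k),\qquad T_{2j-1}=a_{j-1}b_ja_j\quad(1\le j\le k).
$$

The walk $b_0,\dots,b_{k+1}$ is the *bank* of the side.

The nodes $b_0$ and $b_{k+1}$ are the neighbours of the side along $\partial P$. Since there are no chords, $b_1,\dots,b_k$ are interior nodes.

When all the $a_j$ and $b_j$ are distinct, the triangles outside the strip form a disc $P'$. It is bounded by the bank and by an arc of $\partial P$ from $b_{k+1}$ to $b_0$, which we call the *far arc*. In that case the distance $d_S$ measured along edges of the strip satisfies

$$
d_S(b_j,b_l)=|l-j|,\qquad d_S(b_0,a_{k-1})=d_S(a_1,b_{k+1})=k. \tag{5}
$$

**Lemma 2.** *If $P$ has $q\le3$ 5-nodes in its interior, then it has at least $6-q$ straight sides. For each of them, the nodes $a_0,\dots,a_k,b_0,\dots,b_{k+1}$ are distinct.*

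*Proof.* Suppose that $n_+$ boundary nodes have $t_P=2$ and $n_-$ have $t_P\ge4$. By (4), $n_+-n_-\ge6-q$. The nodes of the first kind divide $\partial P$ into $n_+$ arcs, and at most $n_-$ of these fail to be straight sides.

As $n_+\ge3$, neither $b_0$ nor $b_{k+1}$ lies on the side. Suppose that $b_j=b_l$, with $l-j>0$ minimal. Then $l-j\ge2$, and $l-j=2$ would give $\nu(b_{j+1})=3$. Thus $b_j,\dots,b_l$ is a simple cycle. It bounds a disc $\Delta$, which contains no node of the side and hence no triangle of the strip.

For $j<i<l$ we have $t_\Delta(b_i)=\nu(b_i)-3$. By (4), the sum of $6-\nu$ over these $b_i$ and the interior nodes of $\Delta$ equals $3+t_\Delta(b_j)\ge4$. This contradicts $q\le3$. □

A *shortcut* of a straight side is a simple path $\eta$ in $P'$ from $b_j$ to $b_l$, $j<l$, which meets the bank only at its ends and has length less than $l-j$. We denote by $C(\eta)$ the cycle formed by $\eta$ and the path $b_l,a_{l-1},\dots,a_j,b_j$.

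**Lemma 3.** *Under the hypothesis of Lemma 2:*

(i) *a walk in $P$ between nodes $x,y$ of a strip, of length less than $d_S(x,y)$, contains a shortcut;*

(ii) *for every shortcut $\eta$, at least two 5-nodes lie strictly inside $C(\eta)$.*

*Proof.* (i) Delete the loops of the walk and cut it at the nodes of the strip. Each piece is an edge of the strip or a path in $P'$ between bank nodes. If no piece is a shortcut, those of the second kind can be replaced by parts of the bank without increasing the length. This contradicts the definition of $d_S$.

(ii) Let $\Delta$ be the disc bounded by $\eta$ and $b_j,\dots,b_l$. The nodes of $\Delta\setminus\eta$ lie strictly inside $C(\eta)$. We find two 5-nodes among them by induction on the number of triangles of $\Delta$.

Suppose that an inner node $x$ of $\eta$ has $t_\Delta(x)\le2$. Replace the two edges of $\eta$ at $x$ by the edges opposite to $x$ in its triangles of $\Delta$. The new walk lies in $\Delta$, avoids $x$, and is no longer than $\eta$. By (i) it contains a shortcut $\tilde\eta$. The corresponding disc $\tilde\Delta$ is strictly smaller and satisfies $\tilde\Delta\setminus\tilde\eta\subset\Delta\setminus\eta$, so the induction hypothesis applies.

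Otherwise, apply (4) to $\Delta$. The inner nodes of $\eta$ contribute at most $0$, and its two ends together at most $4$. Each $b_i$ with $j<i<l$ contributes $6-\nu(b_i)$. Hence the sum of $6-\nu$ over the nodes of $\Delta\setminus\eta$ is at least $2$. □

**Definition 4.** A straight side is *good* if its nodes $a_j,b_j$ are all distinct and

$$
d(b_0,b_{k+1})\ge k .
$$

The bank has length $k+1$, so it is allowed to exceed the distance between its ends by one.

**Lemma 5.** *If $P$ has at most three 5-nodes in its interior, some straight side is good. If it has at most one, all straight sides are good.*

*Proof.* The second statement follows from Lemmas 2 and 3. For the first, suppose that no straight side is good. Since $d(b_0,b_{k+1})\ge1$, every straight side then has at least two edges.

Take three straight sides. Denote two of them by $a_0,\dots,a_k$ and $a'_0,\dots,a'_{k'}$, numbered in the same sense along $\partial P$, with the third lying between $a'_{k'}$ and $a_0$. Then $b'_{k'+1}$ is not on the first side, and $b_0$ is not on the second. We first find a node $s$ of the second strip, on $\partial P$ but not on the first side, such that

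$$
d(s,b'_{k'+1})<d_{S'}(s,b'_{k'+1}). \tag{6}
$$

If $a_k\ne a'_0$, the boundary arc from $a_k$ to $a_0'$ has at least two edges, because a single edge would be a straight side. We can take $s=b'_0$.

If $a_k=a'_0$, then $b'_0=a_{k-1}$ and $b_{k+1}=a'_1$. The nodes $b_0,b'_0,b_{k+1},b'_{k'+1}$ occur in this order on $\partial P$, the first and last possibly being equal. A shortest path from $b_0$ to $b_{k+1}$ therefore meets one from $b'_0$ to $b'_{k'+1}$. Switching at a common node gives

$$
d(b_0,a_{k-1})+d(a'_1,b'_{k'+1})\le(k-1)+(k'-1).
$$

After exchanging the two sides and reversing the numbering if necessary, we have $d(a'_1,b'_{k'+1})\le k'-1$. By (5), we can take $s=a'_1$.

Now let $\gamma$ be a shortest path from $b_0$ to $b_{k+1}$. By (5), it can be chosen to avoid the first side. Let $O$ be the closed region bounded by $\gamma$ and $b_0,a_0,\dots,a_k,b_{k+1}$, with $\gamma$ removed. This set is connected, and its nodes on $\partial P$ are exactly $a_0,\dots,a_k$. The path $\gamma$ contains a shortcut $\eta$, and the inside of $C(\eta)$ lies in $O$. Thus $O$ contains two 5-nodes.

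A path can enter or leave $O$ only through $\gamma$, and every subpath of $\gamma$ is shortest. Hence some shortest path from $s$ to $b'_{k'+1}$ avoids $O$. By (6), it contains a shortcut $\eta'$ of the second side.

No node of $C(\eta')$ lies in $O$. The only candidate is $a'_0$, when $a'_0=a_k$, and it belongs to $C(\eta')$ only if $\eta'$ starts at $b'_0=a_{k-1}\in O$. No edge of $C(\eta')$ meets $O$ either, since such an edge would join two nonconsecutive nodes of the shortest path $\gamma$.

As $O$ is connected and meets $\partial P$, it lies outside $C(\eta')$. Lemma 3 gives two further 5-nodes inside this cycle. That makes four, a contradiction. □

## 4. ALTERNATION OF SIGNS

We fix a good side of $P$. No restriction on the number of 5-nodes is needed in this section. The first lemma is a variant of the alternating property of planar networks [6].

**Lemma 6.** *Give the edges of $P'$ conductances $c_{xy}>0$. For a function $w$ on the nodes of $P'$, put*

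$$
I(x)=\sum_{y:\ xy\subset P'}c_{xy}(w(x)-w(y)),\qquad S_i=I(b_0)+\dots+I(b_i).
$$

*Suppose that $w=0$ on the far arc, including its ends, and that $I=0$ at every node off the bank. Then, after replacing $w$ by $-w$ if necessary,*

$$
(-1)^iw(b_i)\ge0,\qquad(-1)^iS_i\ge0,\qquad 0\le i\le k+1. \tag{7}
$$

*Proof.* *Step 1: a path of zeros.* Every node where $w\ne0$ is joined to the bank by a path on which $w$ keeps its strict sign. Indeed, in a connected component of $\{w>0\}$, some node of maximal value has a neighbour of smaller value. There $I>0$, so that node is on the bank. The same reasoning applies to $-w$.

Consider the simple paths in $P'$ from $b_0$ to $b_{k+1}$ on which $w$ vanishes; the far arc is one. Choose such a path $\gamma$ with the fewest triangles between it and the bank. By planarity, $\gamma$ meets the bank nodes in increasing order. It consists of bank edges and of *excursions* from the bank, each of which bounds a disc together with a part of the bank. By the preceding paragraph, $w=0$ outside these discs. If there is no excursion, then $w=0$ and (7) holds.

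*Step 2: the potentials.* Let $x_0=b_j,x_1,\dots,x_n=b_l$ be an excursion, with disc $\Delta$. Let $y_r$ be the third node of the triangle of $\Delta$ on the edge $x_{r-1}x_r$. Then $w(y_r)\ne0$, since otherwise $\gamma$ could be rerouted through $y_r$ so as to enclose fewer triangles.

For $0<r<n$, list the neighbours of $x_r$ along interior edges of $\Delta$, in their order from $y_r$ to $y_{r+1}$. This list contains every neighbour at which $w\ne0$. Since $w(x_r)=I(x_r)=0$, both signs occur in it. The concatenation of these lists thus has at least $n-1$ sign changes, zeros being ignored. (For $n=1$, use the list consisting of $y_1$.)

Join each nonzero entry to the bank by a simple path of constant sign, stopped at its first bank node. That node is one of $b_{j+1},\dots,b_{l-1}$. Paths of opposite signs are disjoint, so in the disc $\Delta$ they reach the bank in the order of their entries. There are therefore at most $l-j-2$ sign changes, and

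$$
n\le l-j-1 .
$$

Each excursion is thus shorter than the part of the bank that it replaces. Since the side is good, $\gamma$ has length at least $k$. So there is exactly one excursion, $n=l-j-1$, and each list has exactly one sign change.

It follows that the values $w(y_r)$ alternate in sign, and that $y_r$ is joined to $b_{j+r}$ by a path $\pi_{j+r}$ of constant sign. The remaining bank nodes lie on $\gamma$. Choosing the sign of $w$, we obtain the first inequality in (7). With $\pi_j=\{b_j\}$ and $\pi_l=\{b_l\}$, we have $(-1)^iw\ge0$ on $\pi_i$ for $j\le i\le l$.

*Step 3: the currents.* Fix $i$ and put $\tilde w=(-1)^iw$. We claim that no path on which $\tilde w$ strictly decreases runs from $\{b_{i+1},\dots,b_{k+1}\}$ to $\{b_0,\dots,b_i\}$.

Every edge of such a path has an end where $w\neq0$. The path therefore lies in $\Delta$ and uses no edge of $\gamma$, and $j\le i<l$. Each $\pi_{j+r}$, $1\le r\le n$, separates $\Delta$ when prolonged from $y_r$ to the midpoint of $x_{r-1}x_r$. So the path meets $\pi_{i+1}$ and, at a later node, $\pi_i$. But $\tilde w\le0$ on $\pi_{i+1}$ and $\tilde w\ge0$ on $\pi_i$. This proves the claim.

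Let $X$ consist of $b_0,\dots,b_i$ and of all nodes from which one of them can be reached with $\tilde w$ strictly decreasing. By the claim, $X$ contains no other bank node. If $x\in X$ has a neighbour $y\notin X$, then $\tilde w(y)\le\tilde w(x)$. Hence

$$
(-1)^iS_i=(-1)^i\sum_{x\in X}I(x)=\sum_{x\in X,\ y\notin X}c_{xy}(\tilde w(x)-\tilde w(y))\ge0. \qquad\square
$$

Given a conductivity $\varepsilon$, define the *side potential* $u$ by

$$
u(a_0)=1,\qquad u(a_j)=-\frac{c_{a_{j-1}b_j}(\varepsilon)}{c_{a_jb_j}(\varepsilon)}\,u(a_{j-1})\quad(1\le j\le k),
$$

and $u=0$ at all other nodes. The recursion is the equation $(A_P(\varepsilon)u)(b_j)=0$, and no other interior node is adjacent to the side. Thus $u\in H_P(\varepsilon)$, and $U_j=(-1)^ju(a_j)>0$.

**Lemma 7.** *Let $\varepsilon,\varepsilon'$ be conductivities, let $u$ be the side potential for $\varepsilon$, and let $\delta\in\mathbb R^{N_T}$. If*

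$$
\int_P\delta\,\nabla u\cdot\nabla v\,dx=0\qquad\forall v\in H_P(\varepsilon'),
$$

*then $\delta=0$ on the strip.*

*Proof.* The orthogonal complement of $H_P(\varepsilon')$ is spanned by the columns of $A_P(\varepsilon')$ belonging to interior nodes. Hence there is a function $w$, vanishing on $\partial P$, such that

$$
A_P(\delta)u+A_P(\varepsilon')w=0
$$

at *all* nodes of $P$. In other words, the flow

$$
f(x,y)=c_{xy}(\delta)(u(x)-u(y))+c_{xy}(\varepsilon')(w(x)-w(y))
$$

is conserved at every node. On the edges of $P'$ only its second term is present. Lemma 6 therefore applies, with the conductances $c_{xy}(\varepsilon')$ of $P$. Changing the signs of $\delta$ and $w$ together, we may assume (7).

Sum the conservation law over $b_0,\dots,b_j,a_0,\dots,a_{j-1}$, and then use it at $a_j$. For $0\le j\le k$ we get

$$
f(a_j,b_j)+f(a_j,a_{j-1})=S_j,\qquad f(a_j,b_{j+1})+f(a_j,a_{j+1})=-S_j,
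$$

where terms containing $a_{-1}$ or $a_{k+1}$ are omitted. Multiplying by $(-1)^j$ and using (7), we find

$$
\begin{aligned}
c_{a_jb_j}(\delta)U_j+c_{a_ja_{j-1}}(\delta)(U_j+U_{j-1})&=(-1)^j\big[S_j+c_{a_jb_j}(\varepsilon')w(b_j)\big]\ge0,\\
c_{a_jb_{j+1}}(\delta)U_j+c_{a_ja_{j+1}}(\delta)(U_j+U_{j+1})&=(-1)^j\big[-S_j+c_{a_jb_{j+1}}(\varepsilon')w(b_{j+1})\big]\le0 .
\end{aligned}
$$

Write $\delta_i$ for the value of $\delta$ on $T_i$, and put $\delta_{-1}=\delta_{2k+1}=0$. By (3) and acuteness, these inequalities have the form

$$
\alpha_j\delta_{2j-1}+\beta_j\delta_{2j}\ge0,\qquad \alpha'_j\delta_{2j}+\beta'_j\delta_{2j+1}\le0\qquad(0\le j\le k),
$$

with positive coefficients. Starting from $\delta_{-1}=0$, they give successively $\delta_0\ge0$, $\delta_1\le0$, $\delta_2\ge0$, and so on. Starting from $\delta_{2k+1}=0$, they give $\delta_{2k}\le0$, $\delta_{2k-1}\ge0$, and so on. Every $\delta_i$ is thus both nonnegative and nonpositive. □

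## 5. UNIQUENESS AND STABILITY

**Theorem 8.** *Let $\tau$ be acute with at most three 5-nodes. Let $P$ be any disc, let $\varepsilon,\varepsilon'$ be conductivities, and let $\delta\in\mathbb R^{N_T}$. If*

$$
\int_P\delta\,\nabla u\cdot\nabla v\,dx=0\qquad\forall u\in H_P(\varepsilon),\ \forall v\in H_P(\varepsilon'), \tag{8}
$$

*then $\delta=0$ on $P$.*

*Proof.* We use induction on the number of triangles. We first find a boundary node $a$ such that $\delta$ vanishes on all triangles of $P$ at $a$.

*Case 1: some boundary node $a$ has $t_P(a)=1$.* Its neighbours are boundary nodes, so its nodal basis function belongs to both spaces in (8). Taking it as $u$ and as $v$ gives $\delta=0$ on the triangle at $a$. This also settles the case of a single triangle.

*Case 2: there is no such node and no chord.* By Lemma 5 there is a good side. We apply Lemma 7 and take $a=a_0$.

*Case 3: there is no such node, but there are chords.* The chords cut $P$ into discs without chords, arranged as a tree. This tree has at least two leaves, so some leaf $Q$ has at most one 5-node in its interior. It is not a single triangle, since Case 1 does not hold.

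By Lemmas 2 and 5, $Q$ has at least five good sides. At most three of them contain an end of the chord that joins $Q$ to the rest of $P$. Choose one of the others. Its side potential, extended by zero, belongs to $H_P(\varepsilon)$ and vanishes outside $Q$. Every element of $H_Q(\varepsilon')$ extends to one of $H_P(\varepsilon')$, because all boundary nodes of $Q$ lie on $\partial P$. Thus Lemma 7 applies in $Q$, and we again take $a=a_0$.

Remove the triangles at $a$. What remains is a disc $P^-$, because in Cases 2 and 3 the common edge of the two removed triangles ends at the interior node $b_1$.

Every element of $H_{P^-}(\varepsilon)$ extends to an element of $H_P(\varepsilon)$. In Case 1 the value at $a$ is arbitrary. In the other cases there is one new equation, at $b_1$, and it can be solved for the value at $a$ since $c_{ab_1}(\varepsilon)>0$. The same holds for $\varepsilon'$. As $\delta$ vanishes on the removed triangles, (8) holds for $P^-$, and the induction is complete. □

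A *uniform refinement* divides every triangle into $n^2$ similar triangles by lines parallel to its sides.

**Theorem 9.** *Let $\tau$ be an acute triangulation of a simple polygon with at most three interior nodes of valence five, or a uniform refinement of such a triangulation. Then:*

(a) *the data map $D$ is injective on $(0,\infty)^{N_T}$;*

(b) *its derivative is injective at every point;*

(c) *for $0<K<L$ there is a constant $C$, depending on $\tau$, the currents, $K$ and $L$, such that*

$$
\|\varepsilon-\varepsilon^\dagger\|_\infty^2\le C\,J_h(\varepsilon)\qquad\forall\,\varepsilon,\varepsilon^\dagger\in[K,L]^{N_T}.
$$

*Proof.* Uniform refinement preserves the angles and the valences of the old interior nodes, and its new interior nodes have valence six. So Theorem 8 applies in all cases. With $P=\overline\Omega$, it says that the linear map

$$
B_{\varepsilon,\varepsilon'}:\ \delta\longmapsto\Big(\int_\Omega\delta\,\nabla u_i(\varepsilon)\cdot\nabla u_j(\varepsilon')\,dx\Big)_{i,j}
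$$

is injective. By (2), $D(\varepsilon')-D(\varepsilon)=B_{\varepsilon,\varepsilon'}(\varepsilon-\varepsilon')$, and consequently $D'(\varepsilon)=-B_{\varepsilon,\varepsilon}$. This proves (a) and (b).

The smallest singular value of $B_{\varepsilon,\varepsilon^\dagger}$ is positive and continuous, so it has a positive lower bound for $\varepsilon,\varepsilon^\dagger\in[K,L]^{N_T}$. Moreover, by the Cauchy–Schwarz inequality,

$$
\sum_{i,j}|D_{ij}(\varepsilon)-D_{ij}(\varepsilon^\dagger)|^2\le2J_h(\varepsilon)\sum_i\|\psi_i\|^2_{L^2(\Gamma)}.
$$

Together these give (c). □

**Remark 10.** Some 5-nodes can be unavoidable. In an acute triangulation of a square, the four corners lie in at least two triangles and the other boundary nodes in at least three. By (4), there are at least two 5-nodes.

**Remark 11.** The bound on the number of 5-nodes was used only to find good sides. The conclusions of Theorem 9 hold for any acute mesh that can be dism antled completely by the removals in the proof of Theorem 8. This can be tested from the edge graph alone.

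## 6. EXAMPLES OF NONUNIQUENESS

The matrix $D$ has $N_\Gamma(N_\Gamma-1)/2$ independent entries. Put

$$
e(\tau)=N_T-\tfrac12N_\Gamma(N_\Gamma-1).
$$

Since $D$ is a rational function of $\varepsilon$, its derivative has constant rank outside a closed null set. If $e(\tau)>0$, the rank theorem shows that almost every conductivity lies on a manifold of dimension at least $e(\tau)$ on which $D$ is constant.

We use the following theorem of Maehara [12]: a triangulated polygon has a straight-line embedding in the plane with all its triangles acute if and only if no cycle of length at most four has a node inside it.

**Theorem 12.** (a) *For every integer $m\ge1$ there is an acute triangulation of a simple polygon, with four 5-nodes and all other interior nodes of valence six, for which $e(\tau)=m$.*

(b) *A regular pentagon has an acute triangulation with six 5-nodes such that it and all its uniform refinements satisfy $e(\tau)>N_T/6$.*

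*Proof.* (a) Remove from an icosahedron the eight triangles that contain an end of a given edge. The remainder is a triangulated disc with 12 triangles, six boundary nodes and four interior nodes, all of valence five. Two of the boundary nodes have $t=2$ and the others have $t=3$.

Given a disc with $n$ boundary nodes, two with $t=2$ and the rest with $t=3$, add a ring as follows. Attach to each boundary edge a triangle with a new apex. Close the gap at each old boundary node with one triangle if $t=3$, and with two triangles and one more new node if $t=2$. The old boundary nodes now have valence six. The new boundary has $n+2$ nodes, again two with $t=2$ and the rest with $t=3$.

The ring adds $2n+2$ triangles and $2n+1$ data entries, so it increases $e$ by one. Initially $e=12-15=-3$, and $m+3$ rings give $e=m$. For $m=1$ there are 92 triangles and 14 boundary nodes.

It remains to check Maehara's condition. Suppose that a cycle of length at most four encloses a node, and choose one whose disc has the fewest triangles. This disc has no chord. It contains at most four 5-nodes, so by (4) some boundary node has $t=2$. Removing the two triangles at this node gives a smaller disc with the same perimeter and one interior node fewer. By minimality, it has no interior node. The original disc therefore had a single interior node, of valence at most four, which is impossible.

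(b) Take the origin, five nodes of radius $1$ at the angles $2\pi j/5$, and five nodes of radius $5$ at the angles $(2j+1)\pi/5$. Use the five central triangles, and join each edge of either pentagon to the nearest node of the other.

All 15 triangles are isosceles. The central ones have apex angle $2\pi/5$. The others are acute because their height exceeds half their base:

$$
5-\cos\frac\pi5>\sin\frac\pi5,\qquad 5\cos\frac\pi5-1>5\sin\frac\pi5 .
$$

The six interior nodes have valence five. After refinement, $N_T=15n^2$ and $N_\Gamma=5n$, so $e=5n(n+1)/2>N_T/6$. □

**Remark 13.** Acuteness cannot be dropped from Theorem 9, even when every interior node has valence six. Let $\omega=e^{i\pi/3}$ and $\rho=2/\sqrt3$, and take the nodes $0$, $p_j=\omega^j$, $q_j=\rho\,\omega^j$ and $r_j=\rho\,e^{i\pi/6}\omega^j$, with $j$ modulo 6. The 24 triangles

$$
0\,p_jp_{j+1},\qquad p_jr_jp_{j+1},\qquad p_jq_jr_j,\qquad p_{j+1}q_{j+1}r_j
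$$

triangulate a regular dodecagon, and all seven interior nodes have valence six. The first triangle is equilateral, and the second has angles $30^\circ,120^\circ,30^\circ$. The last two have angles $90^\circ,75^\circ,15^\circ$, in the order written.

Let $\delta=(-1)^j$ on the first two and $\delta=(-1)^{j+1}\cot30^\circ/\cot75^\circ$ on the last two. Then (3) gives $c_{xy}(\delta)=0$ on every edge. Hence $\varepsilon$ and $\varepsilon+s\delta$ have the same stiffness matrix for all $s$.

## 7. CONCLUSIONS AND FURTHER STUDY

When conductivity and potential are refined together, uniqueness at all levels can be decided by the initial mesh. If that mesh is acute and has at most three 5-nodes, then on every uniform refinement the least squares functional with complete exact discrete data has exactly one zero, and grows quadratically away from it on compact sets. Four 5-nodes can destroy uniqueness. With six, it can fail on an arbitrarily fine quasi-uniform family of acute meshes of a convex domain, although the continuous problem has a unique solution.

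We have not classified the meshes with four or more 5-nodes. For them, Remark 11 gives a sufficient condition for uniqueness and $e(\tau)\le0$ a necessary one. It would be useful to close this gap, and to find how the constant in Theorem 9(c) grows under refinement.
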